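# Converses to the reverse AM–GM inequality for products: exact tensorization and the factor $1/e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a positive random variable whose arithmetic and geometric means have ratio $A_X/G_X=\mu>1$, and let $\bar G_n$ be the geometric mean of $n$ independent copies of $X$. For $v>\mu$, Pinelis found the exact upper bound $p_{\mu,v}$ on $\mathsf P(X/G_X\ge v)$. We show that the exact upper bound on $\mathsf P(\bar G_n/G_X\ge v)$ is asymptotic to $\max\{p_{\mu,v}^n,\ \kappa_n(\mu)(\mu/v)^n\}$ as $v^n\to\infty$, uniformly in $n\ge2$ and $1<\mu<v$, with an explicit $\kappa_n(\mu)$. If the first term exceeds the second by a fixed factor and $v^n$ is large enough, the bound is exactly $p_{\mu,v}^n$. For fixed $\mu$ and $n\to\infty$, the change of regime occurs at $\ln(v/\mu)\sim\ln\mu/\ln n$, and beyond it Markov's bound is asymptotically too large by the factor $e$. We also find the asymptotically best factor for independent, not identically distributed variables, when the product of their ratios is at most a fixed power, less than $1$, of the threshold. Applications to the Bernstein–Chernoff bound and to likelihood ratios are given.

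## 1. Introduction

For a positive random variable (r.v.) $X$, write $A_X:=\mathsf EX$ and $G_X:=\exp\mathsf E\ln X$. Both expectations are assumed finite throughout. The ratio $A_X/G_X$ is at least $1$, and it measures how far $X$ is from being constant.

Pinelis [13] made this precise. If $A_X/G_X=\mu$ and $1<\mu<v$, then
$$\mathsf P(X/G_X\ge v)\le p_{\mu,v}:=\frac{\mu-z}{v-z},\tag{1.1}$$
where $z=z_{\mu,v}$ is the only root in $(0,1)$ of $(v-\mu)\ln z+(\mu-z)\ln v=0$. Equality holds for the law
$$\mathsf P(X=v)=p_{\mu,v}=1-\mathsf P(X=z),\tag{1.2}$$
for which $A_X=\mu$ and $G_X=1$.

Both means are multiplicative over independent factors. In [13], inequality (1.1) is applied to products of independent r.v.'s in order to improve exponential bounds for sums. However, a product of two or more nonconstant independent positive r.v.'s cannot have the two-point law (1.2). So we ask what the exact bound becomes when the product structure is taken into account.

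Let $X_1,\dots,X_n$ be independent copies of $X$, and put
$$\bar G_n:=(X_1\cdots X_n)^{1/n},\qquad \rho_n(\mu,v):=\sup_{A_X/G_X=\mu}\mathsf P(\bar G_n/G_X\ge v).$$
Using (1.2) for each factor, and (1.1) for the product, we get
$$p_{\mu,v}^n\le\rho_n(\mu,v)\le p_{\mu^n,v^n}<(\mu/v)^n.\tag{1.3}$$
We know of no better bounds in the literature. For fixed $\mu<v$, the ratio of the upper bound to the lower one grows exponentially with $n$.

We determine $\rho_n(\mu,v)$ up to a factor $1+o(1)$ whenever the threshold $v^n$ tends to infinity. In one of the two regimes that appear, we determine it exactly.

Two lines of earlier work are related to this question. The first concerns exact Markov inequalities for sums of independent nonnegative r.v.'s. It goes back to Hoeffding and Shrikhande [10] and Samuels [16], and it recently led to proofs of the conjectures of Feige [8] and Samuels [11]. Those results apply to the left tail of $\bar G_n$; see Proposition 2.7. For the right tail, the relevant constraint on $\ln X$ is an exponential moment, and the probabilities are typically exponentially small.

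The second line concerns the precision of exponential bounds [1, 9, 18]. For a fixed distribution, the factor missing from the Chernoff bound is typically of order $n^{-1/2}$. Here the distribution may depend on $n$, and for fixed $\mu<v$ the missing factor turns out to be $1/e$.

Our proofs begin with Cramér's change of measure. We then use the chain argument of Erdős [4] and Lubell [12], after splitting each summand into a low and a high part as in Rogozin [14]. The constant $1/e$ has the same origin as in the Poisson-type anti-concentration inequalities of Fox, Kwan and Sauermann [7]. These tools give estimates with small additive errors. The main additional step, Lemma 4.5, makes the errors proportional to the distance from an extremal law, which yields an exact inequality.

## 2. Basic results and discussion

For $n\ge2$, let $c_n:=(1-1/n)^{n-1}$. This sequence decreases from $1/2$ to $1/e$. Put
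$$\kappa_n(\mu):=\max_{0\le a\le1-1/\mu}na(1-a)^{n-1}=\begin{cases}n(\mu-1)/\mu^n&\text{if }\mu\le\frac n{n-1},\\[2pt] c_n&\text{if }\mu\ge\frac n{n-1}.\end{cases}$$

**Theorem 2.1.** *For each $\varepsilon\in(0,1)$ there is a number $V_\varepsilon$, depending only on $\varepsilon$, such that the following hold for all $n\ge2$ and $1<\mu<v$.*

*(I) One always has $\rho_n(\mu,v)\ge p_{\mu,v}^n$ and $\rho_n(\mu,v)>\kappa_n(\mu)(\mu/v)^n$.*

*(II) If $v^n\ge V_\varepsilon$, then*
$$\rho_n(\mu,v)\le\max\big\{p_{\mu,v}^n,\ (1+\varepsilon)\kappa_n(\mu)(\mu/v)^n\big\}.$$

*(III) If $v^n\ge V_\varepsilon$ and $p_{\mu,v}^n>(1+\varepsilon)\kappa_n(\mu)(\mu/v)^n$, then*
$$\rho_n(\mu,v)=p_{\mu,v}^n,$$
*and the supremum is attained if and only if $X/G_X$ has the law (1.2).*

Thus, uniformly in all three parameters,
$$\rho_n(\mu,v)\sim\max\big\{p_{\mu,v}^n,\ \kappa_n(\mu)(\mu/v)^n\big\}\quad\text{as }v^n\to\infty.$$

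**Remark 2.2.** The two terms correspond to two ways for the product to reach $v^n$. In the first, every factor equals $v$. In the second, one factor is large and the others share a smaller common value.

By part (I), the factor $1+\varepsilon$ in part (III) cannot be replaced by a constant less than $1$. The proof gives a very large $V_\varepsilon$. We do not determine $\rho_n$ for bounded $v^n$, and in the second regime we determine it only asymptotically.

The next proposition describes the passage between the regimes.

**Proposition 2.3.** *Fix $\mu>1$. Let $v_n>\mu$ be such that*
$$\frac{\ln\mu}{\ln(v_n/\mu)}-\ln\frac{n\ln\mu}{e\sqrt\mu\,\ln n}\longrightarrow s\in[-\infty,\infty].$$
*Then*
$$(v_n/\mu)^n\rho_n(\mu,v_n)\longrightarrow\exp\{-\min(1,e^{-s})\}.$$
*For all large $n$, we have $\rho_n(\mu,v_n)=p_{\mu,v_n}^n$ if $s>0$, and $\rho_n(\mu,v_n)>p_{\mu,v_n}^n$ if $s<0$. In particular, for each fixed $v>\mu$,*
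$$\rho_n(\mu,v)\sim e^{-1}(\mu/v)^n.$$

For a fixed sample size, the far tail has three forms.

**Proposition 2.4.** *Fix $n\ge2$ and $\mu>1$, and let $\mu_n^*:=1/(1-c_n^{1/n})$. Then*
$$\lim_{v\to\infty}v^n\rho_n(\mu,v)=\begin{cases}n(\mu-1)&\text{if }\mu\le\frac n{n-1},\\ c_n\mu^n&\text{if }\frac n{n-1}\le\mu\le\mu_n^*,\\ (\mu-1)^n&\text{if }\mu\ge\mu_n^*.\end{cases}$$
*If $\mu>\mu_n^*$, then $\rho_n(\mu,v)=p_{\mu,v}^n$ for all large $v$.*

For $n=2$, the two breakpoints are $2$ and $2+\sqrt2$.

We now drop the assumption of identical distributions. For $n\ge1$ and $\boldsymbol\mu=(\mu_1,\dots,\mu_n)\in(1,\infty)^n$, put
$$M:=\prod_{i=1}^n\mu_i,\qquad K(\boldsymbol\mu):=\max_{\emptyset\ne J\subseteq\{1,\dots,n\}}\frac{\sum_{i\in J}(\mu_i-1)}{\prod_{i\in J}\mu_i}.$$
Let $\rho(\boldsymbol\mu;V)$ be the supremum of $\mathsf P\big(\prod_i(X_i/G_{X_i})\ge V\big)$ over independent $X_i$ with $A_{X_i}/G_{X_i}=\mu_i$. Markov's bound on this quantity is $M/V$.

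**Theorem 2.5.**

*(I) For all $V>M$, we have $\rho(\boldsymbol\mu;V)\ge1-\exp\{-K(\boldsymbol\mu)M/V\}$.*

*(II) For all $\varepsilon,\beta\in(0,1)$ there is $V_{\varepsilon,\beta}$, not depending on $n$ or $\boldsymbol\mu$, such that*
$$\rho(\boldsymbol\mu;V)\le(1+\varepsilon)K(\boldsymbol\mu)M/V\quad\text{if }V\ge V_{\varepsilon,\beta}\text{ and }M\le V^\beta.$$

*Hence $\rho(\boldsymbol\mu;V)\sim K(\boldsymbol\mu)M/V$ as $V\to\infty$, uniformly over $M\le V^\beta$, for each fixed $\beta\in(0,1)$.*

**Remark 2.6.** The case $n=1$ shows that $p_{M,V}\sim(1-1/M)M/V$ in this range. So independence replaces the factor $1-1/M$ by $K(\boldsymbol\mu)$.

If all $\mu_i$ equal $\mu$, then $K(\boldsymbol\mu)=\max_{k\le n}k(\mu-1)\mu^{-k}$. For large $n$, this is the constant of [7, Lemma 3.4] with success probability $1-1/\mu$. For $\mu\ge2$ it equals $1-1/\mu$. Thus the factor $1/e$ in Proposition 2.3 depends on the distributions being identical.

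For comparison, we record the behaviour of the left tail, which is a short consequence of [8]. The exact bound there does not tend to $0$.

**Proposition 2.7.** *For fixed $0<v<1<\mu$,*
$$\lim_{n\to\infty}\ \sup_{A_X/G_X=\mu}\mathsf P(\bar G_n/G_X\le v)=1-\exp\Big\{-\frac{\ln\mu}{\ln(\mu/v)}\Big\}.$$

## 3. Applications: improvements of the Bernstein–Chernoff bound and of the bound on misleading evidence

### 3.1. The Bernstein–Chernoff bound

Let $Y=Y_1+\dots+Y_n$, where the $Y_i$ are independent, $\mathsf EY_i=0$, and $\mathsf Ee^{\lambda Y_i}\le\mu_i$ for some $\lambda>0$ and $\mu_i>1$. Fix $\beta\in(0,1)$. By Theorem 2.5 and Lemma 4.1 below,
$$\mathsf P(Y\ge y)\le(1+o(1))\,K(\boldsymbol\mu)\,e^{-\lambda y}\prod_i\mu_i\tag{3.1}$$
as $\lambda y\to\infty$ with $\sum_i\ln\mu_i\le\beta\lambda y$. The factor $K(\boldsymbol\mu)$ is asymptotically the best possible in these terms.

For example, let $Y_i$ be sub-Gaussian with proxy variance $\sigma_i^2$. Put $\sigma^2=\sum_i\sigma_i^2$, $y=t\sigma$, $\lambda=t/\sigma$ and $\mu_i=e^{\lambda^2\sigma_i^2/2}$. Then (3.1) applies with $\beta=1/2$. Since $\mu_i-1\le\mu_i\ln\mu_i$, we have $K(\boldsymbol\mu)\le e^{-1}\max_i\mu_i$. Therefore
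$$\mathsf P(Y\ge t\sigma)\le(e^{-1}+o(1))e^{-t^2/2}\quad\text{if }t\to\infty\text{ and }t\max_i\sigma_i/\sigma\to0.$$
The bound $P_2(t)$ of [13] uses the same $\lambda$ and is asymptotic to $e^{-t^2/2}$, by Remark 2.6. Only one exponential moment of each summand is used here, and we do not claim optimality within the sub-Gaussian class.

### 3.2. Likelihood ratios

Let $P_0$ and $P_1$ be mutually absolutely continuous laws. Let $\Lambda_n$ be the likelihood ratio of $P_1$ to $P_0$ for an i.i.d. sample of size $n$. For $k>1$, the inequality $P_0^{\otimes n}(\Lambda_n\ge k)\le1/k$ is known as the universal bound on the probability of misleading evidence [15]. Improvements under shape assumptions are given in [2].

Suppose only that the Kullback–Leibler divergence satisfies $\mathrm{KL}(P_0\|P_1)\le d$, for a fixed $d>0$. Under $P_0$, the r.v. $Y=d+\ln(dP_1/dP_0)$ has $\mathsf EY\ge0$ and $\mathsf Ee^Y=e^d$. Conversely, every $X/A_X$ is a likelihood ratio, with divergence $\ln(A_X/G_X)$. So Lemma 4.1 gives
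$$\sup_{\mathrm{KL}(P_0\|P_1)\le d}P_0^{\otimes n}(\Lambda_n\ge k)=\rho_n(e^d,e^dk^{1/n}).$$
By Proposition 2.3, for fixed $\varepsilon\in(0,1)$ and $n\to\infty$, this supremum is asymptotic to
$$\frac1k\quad\text{if }\ln k\le(1-\varepsilon)\frac{nd}{\ln n},\qquad\qquad\frac1{ek}\quad\text{if }\ln k\ge(1+\varepsilon)\frac{nd}{\ln n}.$$
In the first case, for all large $n$, the supremum is attained by a pair of laws on a two-point space.

## 4. Proofs

Write $\mathrm I\{\cdot\}$ for an indicator, and let
$$\langle x\rangle:=\min(1,x^2),\qquad\varphi(x):=e^{-x}\,\mathrm I\{x\ge0\},$$
$$\omega(x):=1-(1+x)e^{-x}=x^2\int_0^1se^{-sx}\,ds,\qquad w_h(x):=\frac{\omega(x+h)}{\omega(h)}\quad(h>0).$$
The function $\omega$ increases from $0$ to $1$ on $[0,\infty)$. Also, $\omega(x)\ge\omega(1)\langle x\rangle\ge\langle x\rangle/4$ for all real $x$.

Given independent $X_i$ with ratios $\mu_i=e^{d_i}$, let $\xi_i$ be independent r.v.'s whose laws are defined by
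$$\mathsf Ef(\xi_i)=\mathsf E\,\frac{X_i}{A_{X_i}}\,f\Big(\ln\frac{X_i}{A_{X_i}}\Big).$$
Then, with $L:=\ln(V/M)$,
$$\frac VM\,\mathsf P\Big(\prod_i\frac{X_i}{G_{X_i}}\ge V\Big)=\mathsf E\varphi\Big(\sum_i\xi_i-L\Big),\tag{4.1}$$
and
$$\mathsf Ee^{-\xi_i}=1,\qquad\mathsf E\xi_ie^{-\xi_i}=-d_i,\qquad\mathsf E\omega(\xi_i+x)=1-e^{-x}(1+x-d_i).\tag{4.2}$$

We shall also use the bound
$$\binom nka^k(1-a)^{n-k}\le c_n\qquad(0\le a\le1,\ 1\le k\le n-1).\tag{4.3}$$
To check it, maximize the left side by taking $a=k/n$. The resulting maxima are symmetric under $k\mapsto n-k$. For $1\le k\le n-2$, the ratio of the maxima at $k+1$ and at $k$ is $(1+\frac1k)^k/(1+\frac1{n-k-1})^{n-k-1}$, which is at most $1$ when $k\le n-k-1$. So the largest maximum occurs at $k=1$.

The proofs of the theorems rest on six lemmas.

**Lemma 4.1.** *Let $\mu>1$, $\mathsf EY\ge0$ and $\mathsf Ee^Y\le\mu$. Then the law of $Y$ is a limit in total variation of laws of r.v.'s $Y'$ with $\mathsf EY'=0$ and $\mathsf Ee^{Y'}=\mu$.*

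In the next two lemmas, $Z_1,\dots,Z_n$ are independent real r.v.'s, $s_0$ is a real number, and $S:=s_0+\sum_iZ_i$.

**Lemma 4.2.** *If $m_i$ is a median of $Z_i$, then $(\mathsf E\varphi(S))^2\sum_i\mathsf E\langle Z_i-m_i\rangle$ is bounded by an absolute constant.*

**Lemma 4.3.** *Let $t\in\mathbb R$ and $b>0$. Let $N:=\#\{i:Z_i\le t\}$, and let $\Gamma$ be the event that no $Z_i$ lies in $(t,t+b)$. Put $f_k:=\mathsf E(\varphi(S)\mathrm I_\Gamma\mid N=k)$, with $f_k:=0$ if $\mathsf P(N=k)=0$. If $k_0$ is the least possible value of $N$, then*
$$\sum_kf_k\le1+\frac{\mathsf P(S\ge b\mid N=k_0)}{e^b-1}.$$

**Lemma 4.4.** *Let $H,H_1,\dots,H_n$ be i.i.d., and suppose that $\Delta:=1-\mathsf E\varphi(\sum_iH_i)\le1/6$. Then*
$$n\,\mathsf E\langle H\rangle+n\,|\mathsf E\sin H|\le100\Delta.$$

**Lemma 4.5.** *For each $\varepsilon\in(0,1)$ there is $h_\varepsilon>0$ with the following property. Let $n\ge2$ and $h\ge h_\varepsilon$, and let $Z,Z_1,\dots,Z_n$ be i.i.d. with*
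$$\pi:=\mathsf E\varphi(Z_1+\dots+Z_n)>c_n+\varepsilon.$$
*Then $\pi\le(\mathsf Ew_h(Z))^n$, and equality implies $\mathsf P(Z\in\{0,-h\})=1$.*

**Lemma 4.6.** *For all $\varepsilon,\beta\in(0,1)$ there is $V_0$ with the following property. Let $X_1,\dots,X_n$ be independent with ratios $\mu_i\in(1,1/\varepsilon]$. Let $V\ge V_0$ and $M\le V^\beta$. Then*
$$\frac VM\,\mathsf P\Big(\prod_i\frac{X_i}{G_{X_i}}\ge V\Big)\le\max_{k\ge1}\mathsf P(N^*=k)+\varepsilon\min(1,\ln M),$$
*where $N^*$ is a sum of independent Bernoulli r.v.'s with some means $a_i\in[0,1-1/\mu_i]$. If the $X_i$ are identically distributed, the $a_i$ can be taken equal.*

*Proof of Lemma 4.1.* Take a small $\eta>0$. Mix into the law of $Y$, with weight $\eta$, an atom at $-(1/\eta-1)\mathsf EY\le0$. The new law has mean $0$ and exponential moment less than $\mu$.

Then mix in, with weight $\eta$, the uniform law on $\{-x,x\}$. The mean stays $0$. The exponential moment is continuous in $x$, is less than $\mu$ at $x=0$, and is unbounded. So it equals $\mu$ for some $x$. The law has moved by at most $2\eta$ in total variation. ∎

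*Proof of Lemma 4.2.* Let $Q:=\sup_x\mathsf P(x\le S\le x+1)$, so that $\mathsf E\varphi(S)\le Q/(1-e^{-1})$. Esseen's inequality [5] states that $Q^2\sum_i\mathsf E\langle Z_i-Z_i'\rangle$ is bounded by an absolute constant, where $Z_i'$ is an independent copy of $Z_i$. The symmetrization inequality $\mathsf P(|Z_i-m_i|>x)\le2\mathsf P(|Z_i-Z_i'|>x)$ (see [6]) gives $\mathsf E\langle Z_i-m_i\rangle\le2\mathsf E\langle Z_i-Z_i'\rangle$. ∎

*Proof of Lemma 4.3.* There are nested random sets $J_k$, indexed by the possible values of $N$, such that $J_k$ has the law of $\{i:Z_i\le t\}$ given $N=k$. In the i.i.d. case, take the initial segments of a uniform random permutation. In general, Efron's theorem [3] says that the conditional law of independent Bernoulli r.v.'s given their sum is stochastically increasing in the sum. Strassen's theorem [17] then provides a monotone coupling of consecutive levels, and these couplings can be glued together.

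Take r.v.'s $Z_i^-$ and $Z_i^+$, independent of one another and of the sets, with the laws of $Z_i$ given $Z_i\le t$ and given $Z_i>t$. A variable whose conditioning event is null is never used. Put
$$W_k:=s_0+\sum_{i\in J_k}Z_i^-+\sum_{i\notin J_k}Z_i^+,\qquad\Gamma_k:=\{Z_i^+\ge t+b\text{ for all }i\notin J_k\}.$$
Then $f_k=\mathsf E\varphi(W_k)\mathrm I_{\Gamma_k}$.

On $\Gamma_k$ we have $W_l\le W_k-b$ for all $l>k$. So those $W_k$ for which $\Gamma_k$ occurs are at mutual distances at least $b$, and none exceeds $W_{k_0}$. Hence
$$\sum_k\varphi(W_k)\mathrm I_{\Gamma_k}\le1+\mathrm I\{W_{k_0}\ge b\}\sum_{j\ge1}e^{-jb}.$$
Taking expectations completes the proof. ∎

*Proof of Lemma 4.4.* Let $\chi$ be the characteristic function of $H$. For $|s|\le1$ and real $x$,
$$|e^{isx}-1|\le\min(2,|x|)\le3(1-\varphi(x)).$$
Thus $|\chi(s)^n-1|\le3\Delta\le1/2$ on $[-1,1]$. By continuity and $\chi(0)=1$, we have $\chi=\exp\{n^{-1}\operatorname{Log}(\chi^n)\}$ there, with the principal logarithm. It follows that $|\chi(s)-1|\le12\Delta/n$ for $|s|\le1$.

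The imaginary part at $s=1$ gives $n|\mathsf E\sin H|\le12\Delta$. Integrating the real part over $[0,1]$, and using $1-(\sin x)/x\ge\langle x\rangle/7$, gives $n\mathsf E\langle H\rangle\le84\Delta$. ∎

*Proof of Lemma 4.5.* Here $C$ denotes various constants depending only on $\varepsilon$. Put $S:=\sum_iZ_i$, $\gamma:=\varepsilon/303$ and $b:=\ln(1+1/\gamma)>2$.

*Step 1: choosing a gap.* Let $m$ be a median of $Z$. Since $\pi>1/e$, Lemma 4.2 gives
$$n\mathsf E\langle Z-m\rangle\le C.\tag{4.4}$$
At most two of the disjoint sets $\{x:jb<|x|<(j+1)b\}$, $j\ge1$, meet $[m-1,m+1]$. By (4.4), the others have total probability at most $C/n$. So there is $t\in[b,C]$ such that, with $B:=t+b$,
$$n\mathsf P(t<|Z|<B)\le\gamma.\tag{4.5}$$

Let $a:=\mathsf P(Z\le-B)$, which is less than $1$ because $\pi>0$. Let $H,H_1,\dots,H_n$ be i.i.d. with the law of $Z$ given $Z>-B$. This law stochastically dominates that of $Z$. Put
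$$U_k:=H_1+\dots+H_k,\qquad\theta:=(1-a)^n,\qquad\Delta:=1-\mathsf E\varphi(U_n).$$
Then
$$\mathsf P(U_n\ge1)\le2\Delta,\qquad\mathsf P(U_{n-1}\ge2)\le100\Delta.\tag{4.6}$$
The first inequality holds because $1-\varphi\ge1/2$ on $[1,\infty)$. The second is trivial if $\Delta>1/100$. Otherwise Lemma 4.4 gives $\mathsf P(H<-1)\le1/n\le1/2$, and so $\mathsf P(U_{n-1}\ge2)\le2\mathsf P(U_n\ge1)\le4\Delta$.

*Step 2: an upper bound on $\pi$.* Apply Lemma 4.3 to the interval $(-B,-t)$. Given $N=0$, the sum $S$ has the law of $U_n$, and given $N=n$ it is negative. So, by (4.6),
$$f_0\le1-\Delta,\qquad f_n=0,\qquad\sum_kf_k\le1+2\gamma\Delta.$$
If some $Z_i$ lies in $(-B,-t)$ and $S\ge0$, then the other summands add up to more than $2$. By (4.5), (4.6) and stochastic domination,
$$\mathsf E\varphi(S)\mathrm I_{\Gamma^c}\le\gamma\,\mathsf P(U_{n-1}\ge2)\le100\gamma\Delta.$$
Using (4.3) and $c_n\le1/2$, we obtain
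$$\pi\le\theta f_0+c_n(1+2\gamma\Delta-f_0)+100\gamma\Delta\le c_n+(\theta-c_n)f_0+\varepsilon\Delta/3.$$
Since $\pi>c_n+\varepsilon$, it follows that $(\theta-c_n)f_0>2\varepsilon/3$. Therefore
$$\theta-c_n>2\varepsilon/3,\qquad\mathsf E\varphi(U_n)\ge f_0>2\varepsilon/3.\tag{4.7}$$
Substituting $f_0\le1-\Delta$ into the bound on $\pi$ now gives
$$\pi\le\theta-\varepsilon\Delta/3\le\theta(1-\varepsilon\Delta/3).\tag{4.8}$$

*Step 3: truncated moments of $H$.* Let $\tau(x):=\max(-B,\min(x,B))$. We claim that
$$n\mathsf E\tau(H)^2+n|\mathsf E\tau(H)|\le C\Delta.\tag{4.9}$$
For $\Delta\le1/6$, this follows from Lemma 4.4, because $\tau(x)^2\le B^2\langle x\rangle$ and $|\tau(x)-\sin x|\le(B+1)\langle x\rangle$.

For $\Delta>1/6$, it suffices to bound the left side of (4.9) by $C$. Let $T:=\sum_i\tau(H_i)$. By (4.7), $1-a>e^{-1/n}>1/2$. So (4.4) gives
$$\operatorname{Var}T\le n\mathsf E(\tau(H)-\tau(m))^2\le4B^2n\mathsf E\langle H-m\rangle\le C.$$
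Since $T\le U_n$, (4.7) also gives
$$\mathsf P\big(T\le\ln(4/\varepsilon)\big)\ge\mathsf E\varphi(U_n)-\varepsilon/4\ge\varepsilon/4.$$

Next apply Lemma 4.3 to the interval $(t,B)$. The event $\Gamma^c$ contributes at most $\gamma$ to $\pi$, by (4.5). The event $N=0$ contributes at most $e^{-b}<\gamma$. The values $1\le N\le n-1$ contribute at most $c_n(1+\gamma)$ on $\Gamma$. Hence
$$\mathsf P(S\ge0,\ Z_i\le t\text{ for all }i)\ge\varepsilon-3\gamma\ge\varepsilon/2.$$
On this event $\sum_i\tau(Z_i)\ge0$. By stochastic domination, $\mathsf P(T\ge0)\ge\varepsilon/2$.

These two lower bounds on probabilities, together with Chebyshev's inequality, give $|\mathsf ET|\le C$. Finally, $n\mathsf E\tau(H)^2=\operatorname{Var}T+(\mathsf ET)^2/n\le C$. This proves (4.9).

*Step 4: a lower bound on $\mathsf Ew_h(Z)$.* For $h>B$, the function $w_h$ increases on $[-B,\infty)$. Let $\eta:=\max_{|x|\le B}(|w_h'(x)|+|w_h''(x)|)$. Since $w_h(0)=1$,
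$$w_h(H)\ge w_h(\tau(H))\ge1+w_h'(0)\tau(H)-\eta\,\tau(H)^2.$$
We have $\omega'(x)=xe^{-x}$ and $B\le C$, so $\eta\to0$ as $h\to\infty$, at a rate depending only on $\varepsilon$. By (4.9), we can choose $h_\varepsilon$ so that $\mathsf Ew_h(H)\ge1-\varepsilon\Delta/(4n)$ for $h\ge h_\varepsilon$. Since $w_h\ge0$, (4.8) gives
$$(\mathsf Ew_h(Z))^n\ge\theta\,(\mathsf Ew_h(H))^n\ge\theta(1-\varepsilon\Delta/4)\ge\theta(1-\varepsilon\Delta/3)\ge\pi.$$

Equality throughout forces $\Delta=0$, and hence $H=0$ almost surely, by (4.9). It also forces $w_h(Z)=0$, that is, $Z=-h$, almost surely on $\{Z\le-B\}$. ∎

*Proof of Lemma 4.6.* Put $D:=\ln M$ and $D_1:=\min(1,D)$, and let $\pi$ be the common value in (4.1). We may assume that $\pi>\varepsilon D_1$. Constants $C$ depend only on $\varepsilon$, and constants $C'$ only on $\varepsilon$ and $\beta$.

By (4.2), $\mathsf E\omega(\xi_i+d_i)=1-1/\mu_i\le d_i$. Consequently,
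$$\mathsf E\langle\xi_i+d_i\rangle\le4d_i,\qquad\omega(t)\,\mathsf P(\xi_i>t)\le1-1/\mu_i\quad(t>0).\tag{4.10}$$
Let $m_i:=-d_i$ if $D\le1$, and let $m_i$ be a median of $\xi_i$ if $D>1$. Put $s_i:=\mathsf E\langle\xi_i-m_i\rangle$. By (4.10) in the first case and Lemma 4.2 in the second,
$$\sum_is_i\le CD_1.\tag{4.11}$$

Since $\mu_i\le1/\varepsilon$, (4.10) provides $t_0=t_0(\varepsilon)>0$ with $\mathsf P(\xi_i\le t_0)\ge\varepsilon/2$ for all $i$. If $m_i>t_0+1$, then $s_i\ge\varepsilon/2$. Otherwise $\mathsf P(\xi_i>t_0+2)\le s_i$. In both cases $\mathsf P(\xi_i>t_0+2)\le2s_i/\varepsilon$. So, for some $C_1=C_1(\varepsilon)\ge1$,
$$\sum_i\mathsf P(\xi_i>t_0+2)\le C_1D_1.$$

Let $\gamma:=\varepsilon/(4C_1)$ and $b:=\ln(1+1/\gamma)$. Examining $\lceil1/\gamma\rceil$ consecutive intervals of length $b$, we find $t\in[t_0+2,C]$ such that
$$\omega(t)\ge1-\gamma,\qquad\sum_i\mathsf P(t<\xi_i<t+b)\le\gamma C_1D_1=\varepsilon D_1/4.$$
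Put $N':=\#\{i:\xi_i>t\}$, so that $\gamma\,\mathsf EN'\le\varepsilon D_1/4$. Lemma 4.3 gives
$$\pi\le\frac{\varepsilon D_1}4+(1+\gamma)\max_{k\ge1}\mathsf P(N'=k)+R,\qquad R:=\mathsf P\Big(\sum_i\xi_i\ge L,\ N'=0\Big).$$
Take $a_i:=\omega(t)\mathsf P(\xi_i>t)$, which is allowed by (4.10). The total variation distance between $N^*$ and $N'$ is at most $\gamma\,\mathsf EN'$. Also, $\mathsf P(N'=k)\le\mathsf EN'$ for $k\ge1$. Hence
$$\pi\le\max_{k\ge1}\mathsf P(N^*=k)+3\varepsilon D_1/4+R.$$

It remains to show that $R\le\varepsilon D_1/4$ for large $V$. Put
$$\alpha:=\frac{1-\beta}{8t},\qquad u(x):=1-(1+\alpha x)e^{-x},\qquad T_i:=\max\big(1-1/\alpha,\ \min(\xi_i,t)\big).$$
The function $u$ decreases to the left of $1-1/\alpha$ and increases to the right. So (4.2) gives $\mathsf Eu(T_i)\le\mathsf Eu(\xi_i)=\alpha d_i$. Moreover, $\operatorname{Var}T_i\le C's_i$. By Taylor's formula,
$$u(\mathsf ET_i)\le\alpha d_i+C's_i.$$
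On $[0,t]$ the function $u$ is concave, with $u(0)=0$ and $u(t)\ge\omega(t)\ge1/2$. Thus $u(x)\ge x/(2t)$ there. It follows that $\mathsf ET_i\le2t\alpha d_i+C's_i$, which is trivial if $\mathsf ET_i<0$.

Since $L\ge(1-\beta)\ln V\ge(1-\beta)D$, summing over $i$ gives
$$\sum_i\mathsf ET_i\le L/4+C'\le L/2$$
for large $V$. On $\{N'=0\}$ we have $\xi_i\le T_i$ for all $i$. So Chebyshev's inequality and (4.11) give $R\le C'D_1/L^2$. This is at most $\varepsilon D_1/4$ when $V\ge V_0(\varepsilon,\beta)$. ∎

*Proof of Theorem 2.1.* Write $p:=p_{\mu,v}$, $q:=\mu/v$ and $\kappa:=\kappa_n(\mu)$.

The first inequality of part (I) is in (1.3). For the second, let $a:=\min(1/n,1-1/\mu)$, so that $\kappa=na(1-a)^{n-1}$. Choose $r\in(0,a)$ with $nr(1-r)^{n-1}=\kappa q^n$. Let $X$ take the values
$$x_0:=\frac{\mu(1-a)}{1-r},\qquad x_1:=\frac{\mu a}r$$
with probabilities $1-r$ and $r$. Then $\mathsf EX=\mu$, $1<x_0<x_1$ and $x_1x_0^{n-1}=v^n$. Lemma 4.1, applied to $\ln X$, gives
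$$\rho_n(\mu,v)\ge1-(1-r)^n>nr(1-r)^{n-1}=\kappa q^n.$$

We turn to parts (II) and (III). Take any $X$ with $A_X/G_X=\mu$, and put
$$\pi:=q^{-n}\,\mathsf P(\bar G_n/G_X\ge v).$$
It suffices to prove the following for $v^n\ge V_\varepsilon$: if $\pi>(1+\varepsilon)\kappa$, then $\pi\le(p/q)^n$, with equality only when $X/G_X$ has the law (1.2).

First let $\mu<n/(n-1)$. Then $M=\mu^n<4$ and $\kappa\ge(\ln M)/4$. Apply Lemma 4.6 with $\varepsilon/4$ in place of $\varepsilon$, with $\beta=1/2$ and $V=v^n$. The r.v. $N^*$ is binomial, with success probability at most $1-1/\mu<1/n$. So $\max_{k\ge1}\mathsf P(N^*=k)=\mathsf P(N^*=1)\le\kappa$. Thus $\pi\le(1+\varepsilon)\kappa$ for large $v^n$, and there is nothing more to prove.

Now let $\mu\ge n/(n-1)$, and suppose that $\pi>(1+\varepsilon)c_n$. Then $\pi>c_n+\varepsilon/4$. Put $Z_i:=\xi_i+\ln q$. By (4.1), $\pi=\mathsf E\varphi(\sum_iZ_i)$. With $h_0:=h_{\varepsilon/4}$, Lemma 4.5 gives
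$$\pi\le(\mathsf Ew_h(Z_1))^n\quad\text{for all }h\ge h_0.\tag{4.12}$$
By (4.2),
$$1-\mathsf Ew_h(Z_1)=\frac{e^{-h}}{q\,\omega(h)}\big[(1+h)(1-q)-\ln v\big].\tag{4.13}$$
Let $h_*:=\ln(v/z_{\mu,v})$. The conditions $G_X=1$ and $A_X=\mu$ for the law (1.2) read
$$\ln v=(1-p)h_*,\qquad1-q=(1-p)(1-e^{-h_*}).\tag{4.14}$$
For $h=h_*$, the bracket in (4.13) therefore equals $(1-p)\omega(h_*)$, and $\mathsf Ew_{h_*}(Z_1)=p/q$.

If $h_*\ge h_0$, then (4.12) gives $\pi\le(p/q)^n$. By Lemma 4.5, equality requires $Z_1\in\{0,-h_*\}$, that is, $X/G_X\in\{v,z_{\mu,v}\}$ almost surely. The mean $\mu$ then determines the law (1.2).

If $h_*<h_0$, take $h:=2h_0+1$. By (4.14),
$$1-q=\frac{1-e^{-h_*}}{h_*}\,\ln v\ge\frac{\ln v}{1+h_*}.$$
So the bracket in (4.13) is at least $\ln v$, and (4.12) gives $\pi\le\exp\{-e^{-h}\ln v^n\}$. This contradicts $\pi>1/e$ once $\ln V_\varepsilon\ge e^{2h_0+1}$. ∎

*Proof of Proposition 2.3.* Put $d:=\ln\mu$, $\ell:=\ln(v/\mu)$ and $\delta:=1-vp_{\mu,v}/\mu$. By (4.14),
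$$\delta=\frac{e^\ell-1}{e^{h_*}-1},\qquad\frac{h_*}{1-e^{-h_*}}=\frac{d+\ell}{1-e^{-\ell}}.\tag{4.15}$$
If $\ell$ is bounded away from $0$, then $h_*-\ell$ is bounded above, and so $\delta$ is bounded away from $0$. If $\ell\downarrow0$, then $h_*=d/\ell+1+d/2+o(1)$, and so
$$\delta\sim\frac{\ell e^{-d/\ell}}{e\sqrt\mu}.$$

Now take $v=v_n$. For finite $s$ we have $\ell\sim d/\ln n$, and substitution gives $n\delta\to e^{-s}$. The same limit holds for $s=\pm\infty$, by the two preceding observations and because $\ell e^{-d/\ell}$ is increasing. Hence $(1-\delta)^n\to\exp\{-e^{-s}\}$.

Since $v_n^n>\mu^n\to\infty$ and $\kappa_n(\mu)\to1/e$, all the assertions follow from Theorem 2.1. ∎

*Proof of Proposition 2.4.* As $v\to\infty$, (4.15) gives $h_*=\ell+d+o(1)$ and $\delta\to1/\mu$. Thus $vp_{\mu,v}\to\mu-1$. By Theorem 2.1,
$$v^n\rho_n(\mu,v)\to\max\{(\mu-1)^n,\ \kappa_n(\mu)\mu^n\}.$$
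For $\mu\le n/(n-1)$, the second term is $n(\mu-1)$ and is the larger one. For larger $\mu$, the first term is strictly larger exactly when $\mu>\mu_n^*$. In that case part (III) applies, with a suitable $\varepsilon$, for all large $v$. ∎

*Proof of Theorem 2.5.* Write $K:=K(\boldsymbol\mu)$.

(I) Let $J$ attain the maximum defining $K$, and put $x:=(V/M)\prod_{i\in J}\mu_i$. For $i\notin J$, let $X_i:=\mu_i$. For $i\in J$, let $X_i$ equal $x$ with probability $r_i:=(\mu_i-1)/x<1$, and $1$ otherwise. Then $\mathsf E\ln X_i\ge0$ and $\mathsf EX_i\le\mu_i$ for all $i$.

The product is at least $V$ as soon as $X_i=x$ for some $i\in J$. Since $\sum_{i\in J}r_i=KM/V$, this has probability at least $1-e^{-KM/V}$. Now apply Lemma 4.1 to each $\ln X_i$.

(II) We first show that $\max_{k\ge1}\mathsf P(N^*=k)\le K$ for any means $a_i\in[0,1-1/\mu_i]$. Let $N_j$ be the sum of the first $j$ Bernoulli r.v.'s. The probability $\mathsf P(N_j=1)$ is affine in each $a_i$. So it is largest when each $a_i$ is $0$ or $1-1/\mu_i$, and therefore it is at most $K$.

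The probability mass function of $N_j$ is log-concave, with $\mathsf P(N_j=0)>0$. Hence it is nonincreasing whenever $\mathsf P(N_j=1)\le\mathsf P(N_j=0)$. If this holds for $j=n$, the claim follows.

Otherwise, take the first $j$ for which it fails. The mass function of $N_{j-1}$ is nonincreasing, so that of $N_j$ is nonincreasing on $k\ge1$ and has its maximum at $1$. Adding independent summands cannot increase the largest atom. So again the claim follows.

Next, put $D:=\ln M$, $D_1:=\min(1,D)$ and $a_i:=1-\mu_i^{-D_1/D}$. Then
$$K\ge\mathsf P(N_n=1)=e^{-D_1}\sum_i\big(\mu_i^{D_1/D}-1\big)\ge D_1/e.$$
If all $\mu_i\le3/\varepsilon$, part (II) now follows from Lemma 4.6 with $\varepsilon/3$ in place of $\varepsilon$. If some $\mu_i>3/\varepsilon$, then $K\ge1-\varepsilon/3\ge1/(1+\varepsilon)$, and Markov's inequality suffices. ∎

*Proof of Proposition 2.7.* Put $d:=\ln\mu$ and $y:=-\ln v>0$.

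For the lower bound, let $Y$ equal $d-n(d+y)$ with probability $r:=d/(n(d+y))$, and $d$ otherwise. Then $\mathsf EY=0$ and $\mathsf Ee^Y\le\mu$. A sum of $n$ independent copies of $Y$ is at most $-ny$ with probability $1-(1-r)^n$, which tends to $1-e^{-d/(d+y)}$. Now use Lemma 4.1.

For the upper bound we use [8, Theorem 1.1]: if $\zeta_1,\dots,\zeta_n$ are independent and nonnegative with mean $1$, then
$$\mathsf P\Big(\sum_i\zeta_i\ge x\Big)\le1-(1-1/x)^n\quad\text{for }x\ge n+1.\tag{4.16}$$
Let $Y_i:=\ln(X_i/G_X)$, and fix $t>\mu$ and $\eta\in(0,y)$. Since $\mathsf E(Y_1)_-=\mathsf E(Y_1)_+\le\mu$, we have $r:=\mathsf P(Y_1<-t)\le\mu/t$. By Jensen's inequality,
$$g:=\mathsf E(-Y_1)\mathrm I\{Y_1<-t\}=\mathsf EY_1\mathrm I\{Y_1\ge-t\}\le(1-r)\ln\frac\mu{1-r}\le d+\frac\mu t.$$
By Chebyshev's inequality, $\sum_iY_i\mathrm I\{Y_i\ge-t\}>n(g-\eta)$ outside an event of probability at most $(t^2+2\mu)/(n\eta^2)$. Outside that event, $\sum_iY_i\le-ny$ implies
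$$\sum_i(-Y_i)\mathrm I\{Y_i<-t\}\ge n(g+y-\eta).$$
If $g=0$, this has probability $0$. If $g>0$, divide by $g$ and apply (4.16) with $x:=n\big(1+\frac{y-\eta}{d+\mu/t}\big)$, which is at least $n+1$ for large $n$. The resulting bound does not depend on $X$. Let $n\to\infty$, and then let $t\to\infty$ and $\eta\downarrow0$. ∎
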